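\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}_2}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\leak}{\mathrm{leak}}
\newcommand{\SIM}{\mathrm{SIM}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{d_{\mathrm{TV}}}
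\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\DeclareMathOperator*{\ex}{\mathbb{E}}
\DeclareMathOperator*{\pr}{\mathbb{P}}

\title{Square-Root Error Is Optimal for Agnostically Learning\\ Single-Index Models with Predictors of Near-Linear Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gollakota, Gopalan, Klivans and Stavropoulos showed that Single-Index Models (SIMs) with weight norm $B$ can be agnostically learned to squared error $O(B\sqrt{\opt})+\epsilon$ under bounded second moments, and asked for the optimal bound. We show that their bound is optimal up to a universal constant among all efficient learners whose output has near-linear size. It is NP-hard to do better with a predictor described by $O(d)$ bits, \emph{in any representation}. Under quasi-polynomial reductions, the same holds for $d\cdot 2^{\log^{0.49}d}$ bits. The main tool is a compression theorem: after a random embedding of the data, every short description is no more useful than a noisy linear measurement of bounded energy. For predictors of the same size, we also determine the optimal approximation ratio for bi-Lipschitz activations up to a constant, and show that weak agnostic learning of halfspaces is hard.
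\end{abstract}

\section{Introduction}

A Single-Index Model (SIM) is a function $\x\mapsto\sigma(\w\cdot\x)$ in which both the weight vector $\w$ and the monotone activation $\sigma$ are unknown. If such a function gives the conditional mean of the label, the Isotron algorithm learns it under any distribution on the unit ball \cite{KS09,KKKS11}.

In the agnostic setting, nothing is assumed about the labels. We receive samples from a distribution $D$ over $\R^d\times[0,1]$ and measure a predictor $p$ by $\err(p)=\ex[(y-p(\x))^2]$. The benchmark $\opt$ is the least error of a SIM with $\|\w\|_2\le B$ and a $1$-Lipschitz activation. Gollakota, Gopalan, Klivans and Stavropoulos \cite{GGKS23} used omnipredictors to achieve
\begin{equation}\label{eq:upper}
\err(p)\le O\big(B\sqrt{\opt}\big)+\epsilon
\end{equation}
in polynomial time, assuming only that $\x$ has bounded second moments. They left open what the best efficiently achievable bound is. The gap is wide: to our knowledge, no earlier lower bound excludes an error as small as $B\cdot\opt^{0.99}+\epsilon$.

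A SIM can be written down, to any fixed accuracy, with $O(d)$ bits. So can the predictor that achieves \eqref{eq:upper}. Our main result is that \eqref{eq:upper} cannot be improved by any learner whose output is of comparable size.

\begin{theorem}[Informal, see Theorem \ref{thm:main}]\label{inf:main}
Fix any $B\ge1$ and $0<\tau\le 1/B^2$. Given a distribution with bounded second moments and $\opt\le\tau$, it is NP-hard under randomized reductions to find a predictor of size $O(d)$ bits with
\[
\err(p)\le B\sqrt{\tau}/2000 .
\]
The same holds for size $d\cdot2^{\log^{0.49}d}$, unless NP has randomized quasi-polynomial time algorithms.
\end{theorem}

Both the square root and the linear dependence on $B$ are therefore necessary for such learners, and their optimal error is $\Theta(\min\{1,B\sqrt{\opt}\})$. The lower bound holds even if the activation is a known ReLU with a bias. The running time and the constant in $O(d)$ may depend on $B$ and $\tau$ in any way.

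Nothing is assumed about the form of the predictor. It may be a circuit, a program, or a network of any architecture with $\widetilde O(d)$ parameters of polylogarithmic precision. It may also be the final state of any learner that uses $\widetilde O(d)$ bits of memory and polynomially many samples.

The same construction settles two related questions for predictors of this size. For a known activation whose slopes lie in $[\alpha,1]$, minimizing the matching loss gives error $\opt/\alpha+\epsilon$ \cite[Theorem 2.1]{GGKS23}. This ratio is the right one.

\begin{theorem}[Informal, see Theorem \ref{thm:bilip}]
For a leaky ReLU with slopes $\alpha$ and $1$, it is hard to find a predictor of near-linear size with error at most $\opt/(200\alpha)+\epsilon$.
\end{theorem}

\begin{theorem}[Informal, see Theorem \ref{thm:halfspaces}]
For every $\eta>0$, it is hard to find a classifier of near-linear size with error at most $1/2-\eta$, even if some halfspace has error at most $\eta$.
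\end{theorem}

The proof has two steps. First, we encode a formula as a labeled random vector $\z$. If the formula is satisfiable, one linear measurement of $\z$ predicts the label. If it is not, then $W\z$ plus Gaussian noise is almost independent of the label, for every matrix $W$ of moderate Frobenius norm. Second, we embed $\z$ in $\R^d$ by a random linear map and add noise. Reading one direction of $\z$ now requires knowing its image, which takes about $d$ bits. We prove that $td$ bits, however they are used, are worth no more than a measurement with $\|W\|_F^2=O(t)$.

Section \ref{sec:sq} adds a bound for predictors of unrestricted size: statistical query algorithms cannot improve on \eqref{eq:upper} without the accuracy of nearly $d^2$ samples.

\subsection{Background and Relation to Prior Work}

Hu, Tian and Yang \cite{HTY24} simplified the omnipredictors of \cite{GHK23} on which \eqref{eq:upper} rests. Their predictors are functions of a dimension-free number of linear forms. Constant-factor guarantees are known under much stronger assumptions on the marginal. They cover a restricted family of activations under well-behaved distributions \cite{ZWDD24}, all monotone Lipschitz activations under the Gaussian \cite{WZDD25}, and affine halfspaces under log-concave distributions \cite{Zhe26}.

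Earlier lower bounds are of two kinds. The first kind allows arbitrary predictors and relies on statistical query (SQ) arguments or on average-case and lattice assumptions \cite{Dan16,DKMR22,Tie23}. The approximation ratios that these results exclude are subpolynomial. For example, \cite{GGKS23} exclude SQ learners with error $\exp(O(\log^{1/5}B))\cdot\opt^{c}$.

The second kind is NP-hardness for a prescribed form of hypothesis. This is known for halfspaces \cite{GR09,FGKP09,FGRW12,DKM19}, polynomial threshold functions \cite{BGS18}, functions of constantly many halfspaces \cite{GS21} and single ReLUs \cite{GKMR21}. In a similar spirit, Daniely, Linial and Shalev-Shwartz \cite{DLS14} proved nearly tight limits for kernel methods on large-margin halfspaces. Theorem \ref{inf:main} is tight up to a constant, rests on a worst-case assumption, and restricts only the length of the output.

Our proof borrows several ideas. Hirahara \cite{Hir22} proved that learning short programs is NP-hard by hiding an instance behind long random strings, few of which a short program can know. We follow this plan. His concepts come from secret sharing and are not SIMs, so we need a different way to hide the instance and a different analysis. That analysis uses the principle that a few noisy observations remove most correlations from a distribution \cite{Mon08,Eld20,EM22}. Our first step combines a moment-matching test with smooth Label Cover \cite{Kho02}, as in \cite{FGRW12}. Cancelling a small margin with rare large values is also the mechanism behind \cite{DLS14}. Section \ref{sec:sq} applies the method of \cite{FGR17,DKS17}.

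\paragraph{Limitations and directions for future work.}
We do not settle the question of \cite{GGKS23} for all polynomial-time learners. An algorithm that uses $d^2$ or more samples and also outputs a predictor of size $d^{1+\Omega(1)}$ is not excluded. Our reduction cannot reach beyond size about $d^2$, which suffices to store the embedding, and there are known barriers to NP-hardness with no size bound at all \cite{ABX08}. Our instances are heavy-tailed, so we make no claim of tightness under higher moment bounds.

\subsection{Preliminaries}

A predictor is a measurable function $p:\R^d\to[0,1]$. We write $\g$ for a standard Gaussian vector that is independent of everything else. Norms are Euclidean for vectors and Frobenius for matrices. Entropies and divergences are in nats, and $\log$ is to base $2$.

\begin{definition}[SIMs and bounded moments]
The class $\SIM_B$ consists of the functions $\x\mapsto\sigma(\w\cdot\x)$ with $\|\w\|\le B$ and $\sigma:\R\to\R$ non-decreasing and $1$-Lipschitz. We write $\opt(\SIM_B)$ for the infimum of $\err$ over this class. A random vector $\x$ has bounded second moments if $\ex[\x\x^\top]\preceq I$.
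\end{definition}

\begin{definition}[Short predictors]\label{def:short}
A \emph{representation} assigns to every dimension $d$ and every binary string a predictor on $\R^d$. The length of the string is the \emph{size} of the predictor. A learning task is \emph{hard for short predictors} if the following hold for every representation and every constant $0<\kappa<1/2$.
\begin{enumerate}
\item[(a)] If a learner solves the task in time $\poly(d)$ with output size $O(d)$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\item[(b)] If a learner solves the task in time $2^{\polylog(d)}$ with output size at most $d\cdot2^{\log^\kappa d}$, then $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\polylog(n)})$.
\end{enumerate}
Here a learner draws independent samples and must succeed with probability at least $2/3$. The time bound also applies to evaluating a represented predictor.
\end{definition}

Algorithms read real inputs to as many bits as their running time allows. The distributions we construct are finite mixtures of spherical Gaussians, so these bits can be sampled with negligible total variation error. We therefore describe the reductions in exact arithmetic. The parameters $B,\tau,\alpha,\eta$ are fixed rational numbers.

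All of our labels are derived from a uniformly random bit $b\in\{0,1\}$.

\begin{definition}[Advantage and leakage]
The advantage of $p$ on a pair $(\x,b)$ is
\[
\adv(p)=\ex[p(\x)\mid b=1]-\ex[p(\x)\mid b=0].
\]
For a pair $(\z,b)$ and a matrix $W$, let $\adv_W(p)$ be the advantage of $p$ on $(W\z+\g,b)$. Let $\leak_\z(W)=\sup_p\adv_W(p)$. This is the total variation distance between the laws of $W\z+\g$ given $b=0$ and given $b=1$.
\end{definition}

Suppose that $y=hb$ with $0<h\le1$, and let $m_i=\ex[p(\x)\mid b=i]$. By Jensen's inequality, $\err(p)\ge\frac12m_0^2+\frac12(h-m_1)^2\ge\frac14(h-\adv(p))^2$. In particular,
\begin{equation}\label{eq:err-adv}
\err(p)\le0.242\,h^2\quad\Longrightarrow\quad\adv(p)\ge h/100 .
\end{equation}

For $0<a\le1$, let $Z_a$ equal $a$ with probability $1/(1+a^2)$ and $-1/a$ otherwise. It has mean $0$ and variance $1$. Thus $Z_\gamma$ and $Z_{2\gamma}$ have the same first two moments, although they differ by $\gamma$ outside an event of probability $O(\gamma^2)$. This quadratic relation is the source of the square root.

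\begin{definition}[Planted pairs]\label{def:planted}
Let $0<\gamma\le1/2$. A random variable $\xi$ is a \emph{$\gamma$-signal} for $b$ if it is distributed as $Z_\gamma$ given $b=0$ and as $Z_{2\gamma}$ given $b=1$. A pair $(\x,b)$ is \emph{$\gamma$-planted} if $\x$ has bounded second moments and, for some vector $\w$ and some $\gamma$-signal $\xi$ on the same probability space,
\[
\|\w\|\le11\qquad\text{and}\qquad\ex[(\w\cdot\x-\xi)^2]\le13\gamma^4 .
\]
\end{definition}

\section{Short Predictors and Noisy Linear Measurements}\label{sec:compression}

In this section, we bound what a short predictor can do after the data have been embedded at random. The predictor is chosen with full knowledge of the embedding, and no computational restriction is placed on it.

\begin{theorem}[Compression Theorem]\label{thm:compression}
Let $(\z,b)$ be a random pair in $\R^N\times\{0,1\}$ with $\|\z\|\le\rho$. Let $t\ge1$ and $d\ge N\rho^2$, and let $\mathcal P$ be a nonempty family of at most $e^{td}$ predictors on $\R^d$. Let $G$ be a $d\times N$ matrix of independent standard Gaussians. There is a random $d\times N$ matrix $W$ with $\ex\|W\|^2\le3t$ such that
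\[
\ex_G\Big[\max_{p\in\mathcal P}\adv_{G/\sqrt d}(p)\Big]\le\ex_W[\leak_\z(W)]+3\rho^2\sqrt{tN/d}.
\]
\end{theorem}

The actual embedding $G/\sqrt d$ has squared norm about $N$. The theorem replaces it by a matrix of squared norm $O(t)$, and $t$ will be far smaller than $N$.

To prove this, we view the best predictor as a message about $G$ and take $W$ to be a rescaled posterior mean of $G$. A short message cannot move this mean far from zero. We must also show that the rest of the posterior is invisible in one example. The following lemma gives a sufficient condition: one more noisy observation of $G$ should hardly change the mean.

\begin{lemma}[One Gaussian Observation]\label{lem:one-step}
Let $X$ be a random vector with finite second moment, let $r>0$, and let $Y=\sqrt r\,X+\g$. Then
\[
\KL\big(\mathrm{law}(Y)\,\big\|\,\Normal(\sqrt r\,\ex X,\,I)\big)\le\frac r2\,\ex\big\|\ex[X\mid Y]-\ex X\big\|^2 .
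\]
\end{lemma}

We enforce the condition by revealing many noisy observations of $G$ in advance. Together they add at most $d/2$ to the information in the message. The posterior means form a martingale, so at some step the mean barely moves. Both proofs are in Appendix \ref{app:compression}.

\section{Hardness of Agnostically Learning Single-Index Models}\label{sec:main}

We now state and prove the main result.

\begin{theorem}[Optimality of Square-Root Error]\label{thm:main}
Fix $B\ge1$ and $0<\tau\le1/B^2$. The following task is hard for short predictors. Given a distribution over $\R^d\times[0,1]$ with bounded second moments and $\opt(\SIM_B)\le\tau$, find $p$ with $\err(p)\le B\sqrt\tau/2000$. This holds even under the promise that error at most $\tau$ is achieved with the activation $s\mapsto\max\{0,s-h\}$, for a known $h=h(B,\tau)$.
\end{theorem}

The matching upper bound is \cite[Theorem 3.1]{GGKS23}, which achieves \eqref{eq:upper} in time $\poly(d,B,1/\epsilon)$. Its output is short for the following reason. It is built by $\poly(B/\epsilon)$ updates, each of which either applies a lookup table of size $\poly(B/\epsilon)$ or adds a linear function and clips. The linear functions come from a weak learner and are only required to have correlation at least some $\theta=\poly(\epsilon/B)$ with a residual in $[-1,1]$. Rounding their coefficients towards zero, to multiples of $\theta/(2\sqrt d)$, loses at most $\theta/2$ of this correlation. Each rounded vector takes $O(d\log(B/\theta))$ bits, so the total size is $d\cdot\poly(B/\epsilon)$.

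Theorem \ref{thm:main} follows from a gap reduction. In its negative case, no good short predictor exists at all.

\begin{theorem}[Gap Reduction]\label{thm:gap}
Fix a representation. For $0<\gamma\le1/2$, $0<\epsilon<1$ and an integer $t\ge1$, there is a randomized reduction that maps a 3CNF formula $\varphi$ of size $n$ to a sampler for a pair $(\x,b)$ in $\R^d\times\{0,1\}$. It runs in time $\poly(n,d)$, where
\[
\log d=O\big(\gamma^{-4}\log^2(t/(\gamma\epsilon))\log n\big).
\]
With probability at least $0.9$, the following hold.
\begin{enumerate}
\item If $\varphi$ is satisfiable, then $(\x,b)$ is $\gamma$-planted.
\item If $\varphi$ is unsatisfiable, then every predictor of size at most $td$ has advantage at most $\epsilon$. So does every predictor of the form $F(U\x)$ with $U\in\R^{t\times d}$ and $F$ measurable.
\end{enumerate}
\end{theorem}

By Theorem \ref{thm:compression}, it suffices to construct an instance that defeats noisy linear measurements. The next lemma does so, and is proved in Appendix \ref{app:base}.

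\begin{lemma}[Hardness for Noisy Linear Measurements]\label{lem:base}
There is a universal constant $c_0>0$ with the following property. Given a 3CNF formula $\varphi$ of size $n$, $0<\gamma\le1/2$ and an integer $j\ge1$, one can construct in time $\poly(n,N)$ a sampler for a pair $(\z,b)$ in $\R^N\times\{0,1\}$, where $N\le n^{O(j^2/\gamma^4)}$. It satisfies $\ex[\z\z^\top]\preceq I$ and $\|\z\|\le N^2/\gamma$, and the following hold.
\begin{enumerate}
\item If $\varphi$ is satisfiable, there are a vector $\vv$ and a $\gamma$-signal $\xi$ with $\|\vv\|^2\le3$ and $\ex[(\vv\cdot\z-\xi)^2]\le\gamma^4$.
\item If $\varphi$ is unsatisfiable, then $\leak_\z(W)\le\gamma^{-1/2}\,2^{-c_0j/4}\,\|W\|^{3/2}$ for every matrix $W$ with $N$ columns.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Let $j$ be the least positive integer with
\begin{equation}\label{eq:j}
\gamma^{-7/2}\,2^{-c_0j/4}\,(4t)^{3/4}\le\epsilon/40 ,
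\end{equation}
so $j=\Theta(\log(t/(\gamma\epsilon)))$. Take $(\z,b)$ from Lemma \ref{lem:base}. Set $\rho=N^2/\gamma^3$ and $d=\lceil(120\rho^2/\epsilon)^2\,tN\rceil$, which gives the stated bound on $\log d$. The reduction draws a $d\times N$ standard Gaussian matrix $G$ once and puts $A=G/\sqrt d$. Its sampler outputs $(\x,b)$ with
\[
\x=\tfrac13\big(A\z+\gamma^2\g\big).
\]

The singular values of $G$ lie within $\sqrt N+s$ of $\sqrt d$, except with probability $2e^{-s^2/2}$ \cite{DS01}. Since $d\ge100N$, taking $s=0.4\sqrt d$ shows that the singular values of $A$ lie in $[1/2,2]$ with probability at least $0.99$. Call this event $\mathcal E$. On $\mathcal E$ we have $\ex[\x\x^\top]\preceq\frac19(4+\gamma^4)I\preceq I$.

Suppose that $\varphi$ is satisfiable and $\mathcal E$ holds. Let $\w=3A(A^\top A)^{-1}\vv$. Then $\|\w\|\le6\sqrt3<11$ and $\w\cdot\x=\vv\cdot\z+\frac{\gamma^2}{3}\w\cdot\g$. Hence $\ex[(\w\cdot\x-\xi)^2]\le\gamma^4+12\gamma^4$, and the pair is $\gamma$-planted.

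Suppose now that $\varphi$ is unsatisfiable. Put $\z'=\z/\gamma^2$. Then $\|\z'\|\le\rho$ and $\x=\frac{\gamma^2}3(A\z'+\g)$, and
\begin{equation}\label{eq:leak}
\leak_{\z'}(W)=\leak_\z(W/\gamma^2)\le\gamma^{-7/2}\,2^{-c_0j/4}\,\|W\|^{3/2}.
\end{equation}
Let $\mathcal P$ contain the zero predictor and the maps $\x'\mapsto p(\gamma^2\x'/3)$ for all $p$ of size at most $td$. Then $|\mathcal P|\le2^{td+1}\le e^{td}$. Apply Theorem \ref{thm:compression} to $(\z',b)$ and $\mathcal P$. Jensen's inequality gives $\ex\|W\|^{3/2}\le(3t)^{3/4}$. By \eqref{eq:j}, \eqref{eq:leak} and the choice of $d$, the largest advantage in $\mathcal P$ has expectation at most $\epsilon/40+\epsilon/40$. It is nonnegative, so by Markov's inequality it exceeds $\epsilon$ with probability at most $1/20$.

Finally, consider a predictor $F(U\x)$. After changing $F$, we may assume that $U$ has at most $t$ rows and that they are orthonormal. Then $U\x$ is a fixed multiple of $UA\z'+U\g$, and $U\g$ is a standard Gaussian vector. On $\mathcal E$ we have $\|UA\|^2\le4t$. So the advantage is at most $\epsilon$, by \eqref{eq:j} and \eqref{eq:leak}.
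\end{proof}

\begin{corollary}\label{cor:planted}
Fix algebraic numbers $0<\gamma\le1/2$ and $0<\epsilon<1$. The task of finding a predictor with advantage at least $\epsilon$ on a given $\gamma$-planted pair is hard for short predictors.
\end{corollary}

\begin{proof}
We use Theorem \ref{thm:gap} with $\epsilon/2$ in place of $\epsilon$. In case (a) of Definition \ref{def:short}, let $t$ be a constant such that the learner's output has size at most $td$. Then $d\le\poly(n)$. In case (b), let $\log t=\lceil(\log n)^{1/(1-2\kappa)}\rceil$. Then $d\le2^{\polylog(n)}$, and for large $n$,
\[
\log^\kappa d=O\big(\log^{2\kappa}t\cdot\log^\kappa n\big)\le\log t .
\]
So the learner's output again has size at most $td$.

Run the learner on the sampler, and reject if it violates its time or size bound. Otherwise, estimate the advantage of its output to within $\epsilon/8$ on fresh samples, and accept if the estimate is at least $3\epsilon/4$. We can keep the probability of a sampling or estimation failure below $0.01$. A satisfiable formula is then accepted with probability at least $0.9\cdot\frac23-0.01$, and an unsatisfiable one with probability at most $0.11$. Repetition amplifies this gap.
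\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $(\x,b)$ be $\gamma$-planted, and let $\phi(s)=\max\{0,s-\gamma\}$. If $b=0$, then $\phi(\xi)=0$. If $b=1$, then $\phi(\xi)=\gamma$, except with probability at most $4\gamma^2$, in which case $\phi(\xi)=0$. Hence $\ex[(\phi(\xi)-\gamma b)^2]\le2\gamma^4$. As $\phi$ is $1$-Lipschitz,
\begin{equation}\label{eq:relu}
\ex\big[(\phi(\w\cdot\x)-\gamma b)^2\big]\le\big(\sqrt2+\sqrt{13}\big)^2\gamma^4\le26\gamma^4 .
\end{equation}
We choose
\begin{equation}\label{eq:params}
\gamma^2=\frac{\sqrt\tau}{4B},\qquad\lambda=\frac B{11},\qquad h=\lambda\gamma,\qquad y=hb .
\end{equation}
Then $\gamma\le1/2$ and $h^2=B\sqrt\tau/484\le1$. The function $\lambda\phi(\w\cdot\x)=\max\{0,\lambda\w\cdot\x-h\}$ lies in $\SIM_B$. By \eqref{eq:relu}, its error is at most $26\lambda^2\gamma^4\le\tau$. So $(\x,y)$ is a valid input to the task.

A predictor with error at most $B\sqrt\tau/2000=0.242h^2$ has advantage at least $h/100$, by \eqref{eq:err-adv}. Corollary \ref{cor:planted} completes the proof.
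\end{proof}

By the last sentence of Theorem \ref{thm:gap}, the same proof applies to learners that output $F(U\x)$, where $U$ has $O(1)$ rows in case (a) and $2^{\log^\kappa d}$ rows in case (b). The function $F$ need not be short or continuous, as long as it can be evaluated within the time bound.

\section{Bi-Lipschitz Activations and Halfspaces}

Corollary \ref{cor:planted} applies to any class that contains a good predictor for planted pairs. We give two more examples.

\paragraph{Bi-Lipschitz activations.}
For $0<\alpha\le1$, let $\gamma=\sqrt\alpha/2$ and $\phi_\alpha(s)=\max\{s-\gamma,\alpha(s-\gamma)\}$. Let $\opt_\alpha$ be the least error of $\phi_\alpha(\w\cdot\x)$ over $\|\w\|\le11$.

\begin{theorem}[Optimality of the Matching Loss Ratio]\label{thm:bilip}
Fix $0<\alpha\le1$. The following task is hard for short predictors. Given a distribution over $\R^d\times[0,1]$ with bounded second moments, find $p$ with $\err(p)\le\opt_\alpha/(200\alpha)+\alpha/40$.
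\end{theorem}

\begin{proof}
Take a $\gamma$-planted pair and let $y=\gamma b$. With $\phi$ as in \eqref{eq:relu}, we have $|\phi_\alpha(\xi)-\phi(\xi)|\le\alpha|\xi-\gamma|$. Since $\phi_\alpha$ is $1$-Lipschitz, the triangle inequality gives
\[
\sqrt{\opt_\alpha}\le\sqrt{13}\,\gamma^2+\alpha\sqrt{1+\gamma^2}+\sqrt2\,\gamma^2\le2.4\,\alpha .
\]
A solution to the task thus has error at most $0.055\alpha=0.22\gamma^2$. By \eqref{eq:err-adv}, its advantage is at least $\gamma/100$, and Corollary \ref{cor:planted} applies.
\end{proof}

\paragraph{Halfspaces.}
Here labels and predictions are bits, and the error is the probability of a mistake.

\begin{theorem}[Weak Agnostic Learning of Halfspaces]\label{thm:halfspaces}
Fix $0<\eta<1/2$. The following task is hard for short predictors. Given a distribution over $\R^d\times\{0,1\}$ on which some affine halfspace has error at most $\eta$, find a classifier with error at most $1/2-\eta$.
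\end{theorem}

\begin{proof}
Take a $\gamma$-planted pair with $54\gamma^2=\eta$. The halfspace $\w\cdot\x>3\gamma/2$ predicts $b$ correctly unless $b=1$ and $\xi\ne2\gamma$, or $|\w\cdot\x-\xi|\ge\gamma/2$. The first event has probability at most $2\gamma^2$. The second has probability at most $52\gamma^2$, by Markov's inequality. A classifier $p$ has error $(1-\adv(p))/2$, so Corollary \ref{cor:planted} applies with $\epsilon=2\eta$.
\end{proof}

\section{Predictors of Unrestricted Size}\label{sec:sq}

We end with evidence that a large output does not help a learner that has few samples. An SQ algorithm with tolerance $\theta$ may ask for the expectation of any function of $(\x,y)$ with values in $[-1,1]$, and receives it with additive error at most $\theta$. This models algorithms that use about $\theta^{-2}$ samples.

\begin{theorem}[SQ Lower Bound]\label{thm:sq}
Fix $B\ge1$, $0<\tau\le1/B^2$ and $0<\kappa<1$. Suppose that an SQ algorithm with tolerance $d^{-1+\kappa}$ solves the task in the first part of Theorem \ref{thm:main}, with a predictor of any size. Then it makes $2^{\Omega(d^{\kappa/2})}$ queries.
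\end{theorem}

\begin{proof}
Take $\gamma,\lambda,h$ from \eqref{eq:params}, and let $q=\gamma^2(1-\gamma^2)/6$. Let $Z'$ equal $2/\gamma$ with probability $q$, equal $-1/\gamma$ with probability $2q$, and equal $0$ otherwise. Its first three moments are $0$, $1-\gamma^2$ and $1/\gamma-\gamma=-\ex Z_\gamma^3$. For independent $Z_\gamma$, $Z'$ and $g\sim\Normal(0,1)$, put
\[
\zeta=(Z_\gamma+Z'+\gamma^2g)/\varsigma,\qquad\varsigma^2=2-\gamma^2+\gamma^4 .
\]
Then $\zeta$ has the same first three moments as $\Normal(0,1)$. It is a finite mixture of Gaussians of variance less than $1$, so its density relative to $\Normal(0,1)$ is square integrable. In the orthonormal Hermite basis, this density is $1+\sum_{k\ge4}a_kH_k$, where $\chi=\sum_ka_k^2$ is finite and does not depend on $d$.

For a unit vector $\vv$, define $D_\vv$ by letting $y=hb$ and $\vv\cdot\x=(2b-1)\zeta$, with $\x$ an independent standard Gaussian on $\vv^\perp$. Then $\ex[\x\x^\top]=I$. Consider the SIM that clips $(\lambda\varsigma\,\vv\cdot\x+h)/2$ to $[0,h]$. If we omit the term $\gamma^2g$, it equals $y$ whenever $Z_\gamma=\gamma$ and $Z'=0$, which fails with probability at most $3\gamma^2/2$. Its error is therefore at most $(\sqrt{3/2}+1/2)^2\lambda^2\gamma^4\le\tau$.

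Let $D_0$ be the law under which $\x$ is standard Gaussian and independent of $b$. The density of $D_\vv$ relative to $D_0$ is $1+f_\vv$, where $f_\vv=\sum_{k\ge4}a_k(2b-1)^kH_k(\vv\cdot\x)$. In $L_2(D_0)$ we have $\langle f_\vv,f_{\vv'}\rangle=\sum_{k\ge4}a_k^2(\vv\cdot\vv')^k$. By Hoeffding's inequality for random sign vectors, there is a set $S$ of $2^{\Omega(d^{\kappa/2})}$ unit vectors with $|\vv\cdot\vv'|\le d^{-1/2+\kappa/4}$ for all distinct $\vv,\vv'\in S$. For such pairs, with $\theta=d^{-1+\kappa}$ and $d$ large,
\[
|\langle f_\vv,f_{\vv'}\rangle|\le\chi d^{-2+\kappa}\le\theta^2/2 .
\]

Suppose that a query $\psi$ has $|\langle\psi,f_\vv\rangle|>\theta$ for $m$ vectors in $S$. Summing these $f_\vv$ with suitable signs and applying Cauchy--Schwarz gives $m^2\theta^2\le m\chi+m^2\theta^2/2$. So $m\le2\chi/\theta^2\le d^2$.

Answer every query by its expectation under $D_0$. If the algorithm outputs $p$, count $(2b-1)p(\x)$ as one more query. Suppose there are at most $|S|/(2d^2)$ queries in total. Then, for at least half of the $\vv\in S$, all answers are valid for $D_\vv$ and $\adv(p)\le2\theta<h/100$. By \eqref{eq:err-adv}, the algorithm fails with probability at least $1/2$ for some $\vv$.
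\end{proof}

\appendix

\section{Technical Lemmas}

We record two standard facts, with proofs.

\begin{proposition}[Divergence Controls the Mean]\label{prop:mean}
If a distribution $\mu$ has mean $\mathbf m$, then $\KL(\mu\,\|\,\Normal(0,I))\ge\|\mathbf m\|^2/2$.
\end{proposition}

\begin{proof}
The variational formula for the divergence gives $\KL(\mu\,\|\,\Normal(0,I))\ge\ex_\mu f-\ln\ex e^{f(\g)}$. Take $f(\x)=\mathbf m\cdot\x$.
\end{proof}

\begin{proposition}[Lindeberg Replacement]\label{prop:lindeberg}
Let $0<\gamma\le1/2$ and $\cc_1,\dots,\cc_m\in\R^k$. Let $\xi_1,\dots,\xi_m$ be independent copies of $Z_\gamma$, and let $\xi'_1,\dots,\xi'_m$ be independent copies of $Z_{2\gamma}$. Then
\[
\TV\Big(\sum_i\xi_i\cc_i+\g,\ \sum_i\xi'_i\cc_i+\g\Big)\le\frac1\gamma\sum_i\|\cc_i\|^3 .
\]
\end{proposition}

\begin{proof}
Fix a measurable $F:\R^k\to[0,1]$, a point $\x$ and a vector $\cc\ne0$. The function $f(s)=\ex F(\x+s\cc+\g)$ is smooth. Differentiating the Gaussian density gives
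\[
f'''(s)=\|\cc\|^3\,\ex\big[F(\x+s\cc+\g)\,(g_1^3-3g_1)\big],\qquad g_1=\g\cdot\cc/\|\cc\| .
\]
So $|f'''|\le\sqrt6\,\|\cc\|^3$. Both $Z_\gamma$ and $Z_{2\gamma}$ have mean $0$ and variance $1$ and are bounded by $1/\gamma$, so their third absolute moments are at most $1/\gamma$. By Taylor's theorem,
\[
|\ex f(Z_\gamma)-\ex f(Z_{2\gamma})|\le\frac{2\sqrt6}{6\gamma}\|\cc\|^3\le\frac{\|\cc\|^3}\gamma .
\]
Now replace $\xi_i$ by $\xi_i'$ one index at a time, conditioning on the other variables.
\end{proof}

\section{Proofs from Section \ref{sec:compression}}\label{app:compression}

\subsection{Proof of Lemma \ref{lem:one-step}}

Let $\nu$ be the density of $Y$, and let $\nu'$ be the density of $\Normal(\sqrt r\,\ex X,I)$. Up to a constant factor, $\nu(y)=\ex\exp(-\|y-\sqrt rX\|^2/2)$. Therefore
\[
\nabla\ln\nu(y)=\sqrt r\,\ex[X\mid Y=y]-y,\qquad\nabla\ln\nu'(y)=\sqrt r\,\ex X-y .
\]
The Gaussian logarithmic Sobolev inequality \cite{Gro75} states that $\KL(\nu\,\|\,\nu')\le\frac12\ex_\nu\|\nabla\ln(\nu/\nu')\|^2$ whenever $\nu'$ is Gaussian with identity covariance. Substituting the two gradients proves the lemma. \qed

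\subsection{Proof of Theorem \ref{thm:compression}}

Let $P=P(G)\in\mathcal P$ attain the maximum, with ties broken in a fixed order. Set
\[
r=\frac{\rho^2}d,\qquad k=\Big\lfloor\frac d{N\rho^2}\Big\rfloor\ge\frac d{2N\rho^2}.
\]
For $i=1,\dots,k$, let $Y_i=\sqrt r\,G+\Gamma_i$, where the $\Gamma_i$ are standard Gaussian $d\times N$ matrices, independent of each other and of $G$. For $0\le i\le k$, let
\[
\mathcal F_i=(P,Y_1,\dots,Y_i),\qquad M_i=\ex[G\mid\mathcal F_i].
\]

\paragraph{The posterior means are small.}
Each of the $Nd$ entries of $G$ is observed with total signal-to-noise ratio $kr\le1/N$. Hence the mutual information satisfies
\[
I(G;\mathcal F_k)\le I(G;Y_1,\dots,Y_k)+H(P)\le\frac{Nd}2\ln(1+kr)+td\le\frac d2+td .
\]
This mutual information is the expected divergence of the posterior law of $G$ from its standard Gaussian prior. Proposition \ref{prop:mean} therefore gives $\ex\|M_k\|^2\le(2t+1)d\le3td$.

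The $M_i$ form a martingale, so their increments are orthogonal. Thus there is a fixed index $i<k$ with
\begin{equation}\label{eq:martingale}
\ex\|M_i\|^2\le3td\qquad\text{and}\qquad\ex\|M_{i+1}-M_i\|^2\le3td/k .
\end{equation}
We take $W=M_i/\sqrt d$, so that $\ex\|W\|^2\le3t$.

\paragraph{The next observation is nearly Gaussian.}
Let $\nu$ be the conditional law of $Y_{i+1}$ given $\mathcal F_i$, and let $\nu'=\Normal(\sqrt r\,M_i,I)$. The matrix $\Gamma_{i+1}$ is independent of $(G,\mathcal F_i)$, so Lemma \ref{lem:one-step} applies conditionally on $\mathcal F_i$. With \eqref{eq:martingale}, it yields
\[
\ex\,\KL(\nu\,\|\,\nu')\le\frac r2\cdot\frac{3td}k\le\frac{3tN\rho^4}d .
\]
By the inequalities of Pinsker and Jensen,
\begin{equation}\label{eq:tv}
\ex\,\TV(\nu,\nu')\le\rho^2\sqrt{3tN/(2d)} .
\end{equation}

\paragraph{An example can be simulated from that observation.}
Draw $(\z,b)$ and $\g$ independently of everything above. For a $d\times N$ matrix $Y$, define
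\[
\x_Y=Y\z/\rho+\sqrt{1-\|\z\|^2/\rho^2}\ \g .
\]
Let $\Psi_p(Y)\in[-1,1]$ be the advantage of $p$ on $(\x_Y,b)$.

Suppose that $Y=\sqrt r\,M+\Gamma$, with $M$ fixed and $\Gamma$ standard Gaussian. Given $(\z,b)$, the vector $\Gamma\z/\rho$ is Gaussian with covariance $(\|\z\|^2/\rho^2)I$. So $\x_Y$ has the law of $M\z/\sqrt d+\g$, and
\[
\ex_\Gamma\,\Psi_p(\sqrt r\,M+\Gamma)=\adv_{M/\sqrt d}(p).
\]
We use this identity first with $M=G$ and then with $M=M_i$. Since $P$ is determined by $\mathcal F_i$,
\begin{align*}
\ex\,\adv_{G/\sqrt d}(P)=\ex\,\Psi_P(Y_{i+1})&=\ex\int\Psi_P\,d\nu\\
&\le\ex\int\Psi_P\,d\nu'+2\,\ex\,\TV(\nu,\nu')\\
&=\ex\,\adv_W(P)+2\,\ex\,\TV(\nu,\nu').
\end{align*}
The first term is at most $\ex\,\leak_\z(W)$. By \eqref{eq:tv}, the second is at most $3\rho^2\sqrt{tN/d}$. \qed

\section{Proofs from Section \ref{sec:main}}\label{app:base}

\subsection{Proof of Lemma \ref{lem:base}}

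We start from the PCP theorem and parallel repetition, in the following standard form.

\begin{theorem}[\cite{AS98,ALM98,Fei98,Raz98}]\label{thm:pcp}
There are a constant $c_0>0$ and a polynomial-time map from 3CNF formulas $\varphi$ to 3CNF formulas $\psi$ with the following properties. Each clause of $\psi$ has three distinct variables, and each variable occurs in exactly five clauses. If $\varphi$ is satisfiable, so is $\psi$. If $\varphi$ is unsatisfiable, then for every $j$ the following two-player game has value at most $2^{-c_0j}$.

Choose $j$ independent uniform clauses and a uniform variable in each. The first player sees the clauses and gives a satisfying assignment for each. The second player sees the variables and gives a bit for each. They win if they agree in all $j$ positions.
\end{theorem}

\paragraph{A smooth game.}
Let $T=\lceil12j/\gamma^4\rceil$. A \emph{left vertex} $u$ is a $j\times T$ array of clauses of $\psi$. A label $a$ for $u$ picks one of the seven satisfying assignments for each entry. No consistency between different entries is required.

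To draw a \emph{neighbor} $v$ of $u$, choose independently in each row a uniform position, and replace the clause there by a uniform one of its variables. A label for $v$ gives a satisfying assignment for each clause entry and a bit for each variable entry. Restriction maps a label $a$ of $u$ to a label $\pi_{uv}(a)$ of $v$. Let $V$ be the set of all possible $v$. Since all variables occur equally often, a random neighbor of a uniform $u$ is uniform on $V$.

If $\varphi$ is unsatisfiable, then any choice of labels $(a_u)$ and $(\ell_v)$ satisfies
\begin{equation}\label{eq:sound}
\pr_{u,v}[\pi_{uv}(a_u)=\ell_v]\le2^{-c_0j}.
\end{equation}
Indeed, fix the $j$ chosen positions and the clauses in all other positions. The labels then define a strategy for the game in Theorem \ref{thm:pcp}, which wins whenever $\pi_{uv}(a_u)=\ell_v$.

For labels $a,a'$ of $u$, let $K_u(a,a')=\pr_{v\mid u}[\pi_{uv}(a)=\pi_{uv}(a')]$. We claim that
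\begin{equation}\label{eq:smooth}
\sum_{a'\ne a}K_u(a,a')^2\le\gamma^4 .
\end{equation}
To see this, draw two independent neighbors of $u$. The sum over all $a'$ is the expected number of labels that agree with $a$ under both restrictions. In a row where the two neighbors chose different positions, such a label must coincide with $a$. In a row where they chose the same position, which happens with probability $1/T$, there are at most seven possibilities. So the full sum is at most $(1+6/T)^j\le e^{\gamma^4/2}\le1+\gamma^4$. The term $a'=a$ equals $1$, which proves \eqref{eq:smooth}.

\paragraph{The examples.}
The coordinates of $\R^N$ are indexed by pairs $(v,\ell)$, where $v\in V$ and $\ell$ is a label of $v$. Thus $N=|V|\,7^{j(T-1)}2^j\le n^{O(jT)}$. Write $\e_{v,\ell}$ for the standard basis vectors, and define
\[
\cc_{u,a}=\ex_{v\mid u}\big[\e_{v,\pi_{uv}(a)}\big],\qquad
\Sigma=\ex_u\Big[\sum_a\cc_{u,a}\cc_{u,a}^\top\Big]+\frac1{|V|}I .
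\]
The sampler draws $b$ and $u$ uniformly and independently. It then draws independent variables $\xi_a$, one for each label of $u$, with the law of $Z_\gamma$ if $b=0$ and of $Z_{2\gamma}$ if $b=1$. It outputs $b$ and
\[
\z=\Sigma^{-1/2}\sum_a\xi_a\,\cc_{u,a}.
\]
There are at most $N^2$ left vertices, each with $7^{jT}\le N^2$ labels, so the construction takes time $\poly(n,N)$. Given $b$ and $u$, the $\xi_a$ have mean $0$ and variance $1$. Hence $\ex[\z\z^\top]\preceq I$. Moreover, $\|\cc_{u,a}\|\le1$, $|\xi_a|\le1/\gamma$ and $\Sigma\succeq I/|V|$, so $\|\z\|\le\sqrt{|V|}\,7^{jT}/\gamma\le N^2/\gamma$.

\paragraph{The satisfiable case.}
A satisfying assignment of $\psi$ gives labels $a_u^*$ and $\ell_v^*$ with $\pi_{uv}(a_u^*)=\ell_v^*$ for all neighbors $u,v$. Let $\mathbf s=\sum_v\e_{v,\ell_v^*}$ and $\vv=\Sigma^{1/2}\mathbf s$. Then $\mathbf s\cdot\cc_{u,a}=K_u(a_u^*,a)$, and \eqref{eq:smooth} gives
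\[
\|\vv\|^2=\ex_u\sum_aK_u(a_u^*,a)^2+1\le2+\gamma^4\le3 .
\]
The variable $\xi=\xi_{a_u^*}$ is a $\gamma$-signal, and
\[
\vv\cdot\z-\xi=\sum_{a\ne a_u^*}K_u(a_u^*,a)\,\xi_a .
\]
By \eqref{eq:smooth} again, this difference has second moment at most $\gamma^4$.

\paragraph{The unsatisfiable case.}
Fix $W$, let $L=W\Sigma^{-1/2}$, and define
\[
m_u=\max_a\|L\cc_{u,a}\|,\qquad S_u=\sum_a\|L\cc_{u,a}\|^2,\qquad R_v=\sum_\ell\|L\e_{v,\ell}\|^2 .
\]
By the definition of $\Sigma$,
\begin{equation}\label{eq:budget}
\ex_uS_u+\ex_vR_v=\mathrm{tr}(L\Sigma L^\top)=\|W\|^2 .
\end{equation}

We first show that $m_u$ is small on average. Give $u$ a label $a_u$ that attains $m_u$. Give each $v$ a random label, equal to $\ell$ with probability $q_v(\ell)=\|L\e_{v,\ell}\|^2/R_v$; if $R_v=0$, let $q_v$ be uniform. Averaging \eqref{eq:sound} over these random labels gives $\ex_{u,v}q_v(\pi_{uv}(a_u))\le2^{-c_0j}$. By the triangle inequality, Cauchy--Schwarz and \eqref{eq:budget},
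\begin{equation}\label{eq:heavy}
\ex_um_u\le\ex_{u,v}\big\|L\e_{v,\pi_{uv}(a_u)}\big\|=\ex_{u,v}\sqrt{q_v(\pi_{uv}(a_u))\,R_v}\le2^{-c_0j/2}\,\|W\| .
\end{equation}

Now condition on $u$, so that $W\z=\sum_a\xi_aL\cc_{u,a}$. Let $\delta_u$ be the total variation distance between the conditional laws of $W\z+\g$ for $b=0$ and $b=1$. Proposition \ref{prop:lindeberg} gives $\delta_u\le m_uS_u/\gamma$. Since $\delta_u\le1$, we also have $\delta_u\le\sqrt{m_uS_u/\gamma}$. As $u$ is independent of $b$, Cauchy--Schwarz with \eqref{eq:budget} and \eqref{eq:heavy} yields
\[
\leak_\z(W)\le\ex_u\delta_u\le\gamma^{-1/2}\big(\ex_um_u\big)^{1/2}\big(\ex_uS_u\big)^{1/2}\le\gamma^{-1/2}\,2^{-c_0j/4}\,\|W\|^{3/2}.
\]
This completes the proof of Lemma \ref{lem:base}. \qed

\end{document}
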